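# String stable integral control of vehicle platoons with sparse and intermittent reference information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditions of Silva, Donaire, McFadyen and Ford for disturbance string stability with integral action can hold only if every vehicle knows the reference at all times. We determine how far this requirement can be relaxed for double-integrator vehicles that otherwise have only local relative measurements, under controllers of bounded Lipschitz gain. Disturbance string stability is achievable if and only if the largest space-time gap $R$ in the supply of the reference is bounded. For $R\ge2$, the best disturbance gain is of order $R^2$. This order is attained by an integral controller that exchanges no controller states, rejects polynomial disturbances of a prescribed degree, and needs only $R$ and bounds on the masses for its tuning. For a long string in which the reference is available a small fraction $\rho$ of the time per vehicle, the best gain is of order $1/\rho$. The same order is attained in expectation under independent random receptions, if the first vehicle is always informed.

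## 1 Introduction

A platoon is a group of vehicles that follow a common reference at prescribed distances. Stability of each finite platoon does not prevent errors from growing with its length. String stability [16] excludes this growth, and disturbance string stability (DSS) [2] does so when every vehicle is persistently disturbed.

What can be achieved depends on the available information. With constant spacing and local relative measurements, string stability fails for broad classes of controllers [5,12]. Serial consensus gives size-independent transient bounds on relative errors, also with local integrators [6]. Spacing errors can be bounded under disturbances when all vehicles know the leader's velocity [18]. For linear protocols and a fixed set of informed vehicles, the $H_\infty$ gain has been related to the size and placement of that set [10,20]. Random losses have been studied under time-headway policies [1].

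Monteil, Russo and Shorten [9] gave contraction conditions for DSS of the tracking errors. Silva, Donaire, McFadyen and Ford [13] added integral action, so that constant disturbances are rejected. Later work covers actuator dynamics [14], polynomial disturbances and delays [19], and vector Lyapunov conditions for general networks [15]. The conditions in [9,13] and [19, Proposition 1] ask for strict diagonal dominance at every vehicle and every instant. For integrator vehicles, this forces permanent access to the reference. Removing the need for global knowledge of the reference is the problem left open in [13].

This paper obtains the estimate of [13, Corollary 5] under a hypothesis on reference information that is both necessary and sufficient, for double-integrator vehicles and local controllers of bounded Lipschitz gain. The main result, Corollary 6, also gives the optimal order of the disturbance gain on any fixed sensing graph. Its lower bound covers nonlinear, time-varying and communicating controllers. For constant disturbances on a string whose first vehicle is always informed, the optimal order is attained within the controller structure of [13], with gains that are piecewise constant in time.

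Section 2 sets up the problem. Section 3 contains the design and the matching lower bound. Section 4 treats strings with a limited or random supply of the reference, and Section 5 concludes.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|w\|=\sup_t|w(t)|$. A symbol without a vehicle index is the stack over all vehicles. The positive constants $C$ and $c$ may change from line to line. They depend only on the parameters $\mu$ and $r$ introduced below.

Solutions are absolutely continuous, and differential relations hold almost everywhere. We use a standard fact: the maximum of finitely many absolutely continuous functions is absolutely continuous, and almost everywhere its derivative equals that of any function attaining it.

### 2.2 Problem Formulation

Consider the heterogeneous platoon of [13]. Vehicle $i\in\{1,\dots,N\}$ should keep a prescribed offset from a reference that moves at constant speed. Its position and velocity errors $x_i=(e_i,v_i)\in\mathbb R^2$ satisfy

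$$\dot e_i=v_i,\qquad m_i\dot v_i=u_i+d_i,\qquad d_i=\bar w_i+w_i. \tag{1}$$

The masses are scaled so that $m_i\in[\mu,1]$, with $\mu>0$. The signal $w_i$ is bounded and measurable, and $\bar w_i$ is a polynomial in $t$ of degree less than $r$. The setting of [13] is $r=1$. Motion in several dimensions can be treated coordinate by coordinate.

Vehicle $i$ measures $x_j-x_i$ for $j$ in a set $\mathcal N_i$. Let $\operatorname{dist}(j,i)$ be the least length $\ell$ of a path $j=j_0,\dots,j_\ell=i$ with $j_{h-1}\in\mathcal N_{j_h}$. The *predecessor string* has $\mathcal N_i=\{i-1\}$ and the *bidirectional string* has $\mathcal N_i=\{i-1,i+1\}$, with indices outside $\{1,\dots,N\}$ omitted.

Time is divided into slots $[k,k+1)$, $k=0,1,\dots$. A *schedule* consists of signals $\sigma_i(t)\in\{0,1\}$ that are constant on each slot. When $\sigma_i(t)=1$, vehicle $i$ is *informed* and also measures $x_i$. Throughout, $a\ge2$ is an integer that sets the permitted feedback gain.

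**Definition 1 (Reference Gap).** The reference gap $R$ is the least positive integer with the following property. For every $i$ and every $k\ge0$, some vehicle $j$ with $\operatorname{dist}(j,i)\le aR$ is informed in one of the slots $k,\dots,k+R-1$. If there is no such integer, $R=\infty$.

Every integer larger than $R$ has the same property.

A controller has states $\zeta_i$ of any finite dimension. With $z_i=(x_i,\zeta_i)$, it takes the form $(u_i,\dot\zeta_i)=\Phi_i(t,z)$, where $\Phi_i$ is measurable in $t$. We call it *admissible* if:

**A1** $\Phi_i(t,\cdot)$ depends only on $z_j$, $j\in\mathcal N_i\cup\{i\}$, and has Lipschitz constant at most $4a$.

**A2** $\Phi_i(t,0)=0$. When $\sigma_i(t)=0$, adding the same vector to every $x_j$ does not change $\Phi_i(t,z)$.

An admissible controller may use its neighbours' controller states. It may also be designed with knowledge of $N$, the masses and the entire schedule.

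**Definition 2 (Disturbance String Stability).** A family of closed loops is DSS if there are functions $\gamma\in\mathcal{KL}$ and $\Gamma\in\mathcal K$, common to the family, such that

$$|x(t)|\le\gamma(|x(t_0)|,t-t_0)+\Gamma(\|d\|) \tag{2}$$

for all $t\ge t_0\ge0$, all bounded $d$, and all initial conditions with $\zeta(t_0)=0$.

The conditions of [13] force $\sigma_i\equiv1$. They require the transformed Jacobian block $J_{i,i}$ to have Euclidean matrix measure at most $-c_*^2$, and $J_{i,i\pm1}$ to have Euclidean norm at most $b_*$, where $c_*^2>(1+\varepsilon_i)b_*$. The transformations used there fix $\theta=(1,0,0)^T$. If vehicle $i$ is uninformed, invariance under a common position shift gives

$$(J_{i,i-1}+J_{i,i}+\varepsilon_iJ_{i,i+1})\theta=0.$$

Hence $-c_*^2\ge\theta^TJ_{i,i}\theta\ge-(1+\varepsilon_i)b_*$, a contradiction.

Our problem is to find all schedules that permit DSS with rejection of $\bar w$, and the smallest order of $\Gamma$ that each permits.

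## 3 Controller Design

For $\lambda>0$, put $s_i=v_i+\lambda e_i$. We use the controller

$$
\begin{aligned}
y_i(t,s)&=\psi_i\big(t,(s_j-s_i)_{j\in\mathcal N_i},-\sigma_i(t)s_i\big),\\
u_i&=y_i+\lambda\sum_{l=1}^r\zeta_{il},\qquad
\dot\zeta_{ik}=y_i+\lambda\sum_{l<k}\zeta_{il}\quad(1\le k\le r).
\end{aligned} \tag{3}
$$

Here $\psi_i$ is measurable in $t$ and globally Lipschitz in its other arguments, uniformly in $t$. For $r=1$, the law is $u_i=y_i+\lambda\zeta_i$, $\dot\zeta_i=y_i$.

As in [13], we absorb $\bar w_i$ into the integral state. There is a unique solution of $\dot\zeta^\star_{ik}=\lambda\sum_{l<k}\zeta^\star_{il}$ with $\lambda\sum_l\zeta^\star_{il}=-\bar w_i$. Indeed, $Y_k=\sum_{l\le k}\zeta^\star_{il}$ is a polynomial of degree less than $k$, and $\dot Y_k=\dot Y_{k-1}+\lambda Y_{k-1}$. Thus $Y_k\equiv0$ implies $Y_{k-1}\equiv0$. The linear map $\zeta_i^\star(0)\mapsto Y_r$ is therefore injective between spaces of dimension $r$, and so bijective.

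We set $\xi_i=\zeta_i-\zeta_i^\star$. For $r=1$, this is $\xi_i=\zeta_i+\lambda^{-1}\bar w_i$.

### 3.1 Sufficient Conditions for String Stability

The following conditions involve one scalar state per vehicle.

**C1** $\psi_i(t,0,0)=0$.

**C2** $\psi_i$ is nondecreasing in every argument other than $t$.

**C3** For some $T>0$, all solutions of

$$m_i\dot s_i=y_i(t,s) \tag{4}$$

satisfy $|s(t+T)|\le\frac12|s(t)|$ for all $t\ge t_0$.

**Proposition 3 (Sufficient Conditions for DSS).** There is $\kappa\in(0,1/(96r)]$, depending only on $r$, with the following property. If **C1**–**C3** hold and $0<\lambda\le\kappa/T$, then along (1), (3) the quantity $V=\max\{\lambda|e|,|v|,|\xi|\}$ satisfies

$$V(t)\le Ce^{-\lambda(t-t_0)/2}V(t_0)+C\lambda^{-1}\|w\|,\qquad t\ge t_0. \tag{5}$$

**PROOF.** First consider $\dot s_i=y_i(t,s)/m_i+f_i(t)$, and let $\bar s$ solve (4). If $s_i-\bar s_i=|s-\bar s|$, every state argument of $\psi_i$ is no larger at $s$ than at $\bar s$. Then **C2** gives $y_i(t,s)\le y_i(t,\bar s)$. The opposite sign is symmetric, so $\frac{d}{dt}|s-\bar s|\le|f|$.

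Taking $\bar s=0$ shows that $|s|$ grows by at most $\int|f|$ over any interval. Taking $\bar s(t)=s(t)$ and using **C3** gives $|s(t+T)|\le\frac12|s(t)|+\int_t^{t+T}|f|$. Split $[t_0,t]$ into intervals of length $T$, starting from the right. Since $2^{-\lfloor\tau/T\rfloor}\le2e^{-\tau/(2T)}$, we obtain

$$|s(t)|\le2e^{-(t-t_0)/(2T)}|s(t_0)|+2\int_{t_0}^te^{-(t-\tau)/(2T)}|f(\tau)|\,d\tau. \tag{6}$$

Next, define $p_i=\lambda e_i$ and $\eta_{ik}=\xi_{ik}/m_i-v_i$. Shifting the integral state by the momentum is an idea from passivity-based integral control [3,7]. Here it is used only in the analysis, so the controller does not need $m_i$. As $v_i=s_i-p_i$, the closed loop becomes

$$
\begin{aligned}
\dot p_i&=\lambda(s_i-p_i),\\
\dot\eta_{ik}&=-\lambda\sum_{l\ge k}(\eta_{il}+s_i-p_i)-w_i/m_i,\\
\dot s_i&=y_i/m_i+f_i,\\
f_i&=\lambda(s_i-p_i)+\lambda\sum_{l=1}^r(\eta_{il}+s_i-p_i)+w_i/m_i.
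\end{aligned} \tag{7}
$$

With $\chi_i=(p_i,\eta_{ir},\dots,\eta_{i1})$, the first two lines read

$$\dot\chi_i=\lambda(A\chi_i+Bs_i)-(0,1,\dots,1)^Tw_i/m_i.$$

The matrices $A$ and $B$ depend only on $r$, and $A$ is triangular with diagonal entries $-1$. Put $W=\|w\|/\mu$. Choose $K\ge r$, depending only on $r$, such that

$$|e^{At}|\le Ke^{-3t/4}\ \ (t\ge0),\qquad |B|\le K,\qquad |f|\le\lambda K(|\chi|+|s|)+W.$$

Set $\kappa=1/(96K^3)$, $Z_i=(s_i,\chi_i)$, and

$$\omega(t)=e^{-\lambda(t-t_0)/2}|Z(t_0)|+W/\lambda .$$

If $\omega\equiv0$, the solution is zero by uniqueness. Otherwise, fix $t_1>t_0$ and let $S$ be the maximum of $|s|/\omega$ on $[t_0,t_1]$. For $\tau\le t$ we have $\omega(\tau)\le e^{\lambda(t-\tau)/2}\omega(t)$. On $[t_0,t_1]$, variation of constants therefore gives

$$|\chi|\le\big(K+4K(KS+1)\big)\omega\le5K^2(1+S)\omega .$$

It follows that $|f|\le6K^3\lambda(1+S)\omega$. Because $\lambda T\le1/2$,

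$$\int_{t_0}^te^{-(t-\tau)/(2T)}\omega(\tau)\,d\tau\le4T\omega(t).$$

Substitution in (6) yields

$$S\le2+48K^3\lambda T(1+S)\le2+\tfrac12(1+S).$$

Thus $S\le5$. Since $t_1$ is arbitrary,

$$|Z(t)|\le30K^2\omega(t). \tag{8}$$

Finally, $V\le3|Z|$ and $|Z|\le(1+1/\mu)V$, which proves (5). ∎

The coupling slopes do not appear in (5). For example, on a fully informed string take

$$y_i=h_i^-(t,s_{i-1}-s_i)+h_i^+(t,s_{i+1}-s_i)-\alpha s_i,\qquad\alpha>0,$$

where the $h_i^\pm(t,\cdot)$ are nondecreasing, uniformly Lipschitz and zero at zero. Then (4) gives $\frac d{dt}|s|\le-\alpha|s|$. So **C3** holds with $T=\alpha^{-1}\ln2$, however strong or asymmetric the couplings are.

### 3.2 String Stable Control with Sparse Reference Information

We now choose $\psi_i$ so that **C3** holds with $T$ proportional to the gap. Fix a positive integer $n$. A vehicle is *holding* if it is uninformed now but was informed in one of the preceding $4n$ slots. It is *following* if it is neither informed nor holding. Define

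$$
y_i=\begin{cases}
-as_i,&\text{if informed},\\
0,&\text{if holding},\\
a\min_{j\in\mathcal N_i}(s_j-s_i),&\text{if following and }\lfloor t/(3n)\rfloor\text{ is even},\\
a\max_{j\in\mathcal N_i}(s_j-s_i),&\text{if following and }\lfloor t/(3n)\rfloor\text{ is odd}.
\end{cases} \tag{9}
$$

A following vehicle with no neighbours uses $y_i=0$.

Holding preserves a correction long enough for it to spread through the motion of the vehicles. The minimum phases spread upper bounds, and the maximum phases spread lower bounds. Such alternating phases also appear in fault-tolerant consensus [17]. To select its mode, a vehicle needs only a common clock and its own past receptions.

**Proposition 4 (Contraction Time).** If $R\le n$, then (9) satisfies **C1**–**C3** with $T=14n$. For a given $t_0$, it suffices that the property in Definition 1 holds for the integer $n$ and all $k\ge t_0$.

**PROOF.** Conditions **C1** and **C2** are immediate. They imply that $\max\{0,\max_is_i\}$ and $\max\{0,-\min_is_i\}$ are nonincreasing along (4). It suffices to verify **C3** at $t=t_0$, since the hypothesis also holds for later initial times. Put $M=|s(t_0)|$.

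Suppose that vehicle $j$ is informed in a slot $k\ge t_0$. Then $|s_j(k+1)|\le e^{-a}M\le M/4$. During the next $4n$ slots it is informed or holding, so

$$|s_j(t)|\le M/4,\qquad k+1\le t\le k+1+4n. \tag{10}$$

In particular, at times $t\ge t_0+5n$, every holding vehicle satisfies $|s_j|\le M/4$.

Let $[t_1,t_1+3n)$ be a minimum phase with $t_1\ge t_0+5n$, and fix $i$. There is a path $j_0,\dots,j_\ell=i$ with $\ell\le an$, where $j_0$ is informed in one of the slots $t_1-n,\dots,t_1-1$. By (10), $s_{j_0}\le M/4$ throughout the phase. Define

$$g(t)=\max\Big\{0,\ \max_{0\le h\le\ell}2^{-h}\big(s_{j_h}(t)-M/4\big)\Big\}.$$

Suppose that $g>0$ and that $h$ attains the maximum. Then $h\ge1$, and $j_h$ is not holding. If $j_h$ is informed, $y_{j_h}\le-a2^hg$. If it is following,

$$y_{j_h}\le a(s_{j_{h-1}}-s_{j_h})\le a(2^{h-1}-2^h)g.$$

As $m_{j_h}\le1$, both cases give $\dot g\le-ag/2$. Using $g(t_1)\le M$ and $an\ge2$, we find

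$$s_i(t_1+3n)\le M/4+(2e^{-3/2})^{an}M\le M/2 .$$

This holds for every $i$, and it persists after the phase. By symmetry, all $s_i\ge-M/2$ after a maximum phase that starts no earlier than $t_0+5n$. The interval $[t_0+5n,t_0+14n]$ contains a complete phase of each kind, so $|s(t_0+14n)|\le M/2$. ∎

We denote by $\mathcal C_n$ the controller (3), (9) with $\lambda=\kappa/(14n)$. It satisfies **A2**, and its Lipschitz constant is at most $2a(1+\lambda)+r\lambda\le4a$. It is therefore admissible.

### 3.3 Necessity and Optimality

The next result uses a disturbance that relative measurements cannot reveal until information has had time to arrive. This idea underlies the impossibility theorem of Farnam and Sarlette [5] for discrete-time homogeneous chains. In continuous time, we bound the spread of information by an iteration of Lieb–Robinson type [8].

**Proposition 5 (Lower Bounds).** Let $n$ be a positive integer. Suppose that no vehicle $j$ with $\operatorname{dist}(j,i)\le an$ is informed in the slots $k,\dots,k+n-1$. Put $\tau_1=\mu n/32$. For every admissible controller and every $\delta>0$:

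*(i)* If $z(0)=0$ and, for all $j$, $d_j=0$ before time $k$ and $d_j=m_j\delta$ afterwards, then $|x_i(k+\tau_1)|\ge\delta\tau_1^2/4$.

*(ii)* If $d=0$, $\zeta(k)=0$ and $x_j(k)=(0,\delta)$ for all $j$, then $|x_i(k+\tau_1)|\ge\delta\tau_1/2$.

**PROOF.** Write $\tau=t-k\in[0,\tau_1]$. Let $\varphi=\delta\tau^2/2$ in case (i) and $\varphi=\delta\tau$ in case (ii). Define $\hat z_j=(\varphi,\dot\varphi,0)$ for all $j$, and $\Delta=z-\hat z$. In both cases $\Delta=0$ at $\tau=0$. Let $Y$ be the value of $|\hat z|$ at $\tau_1$, which is its maximum on the interval.

By **A2**, $\Phi_j(t,\hat z)=0$ whenever $j$ is uninformed. Otherwise $|\Phi_j(t,\hat z)|\le4aY$. Also $m_j\ddot\varphi=d_j$. With $\Lambda=4a/\mu$, **A1** gives

$$|\dot\Delta_j|\le\Lambda\max_{l\in\mathcal N_j\cup\{j\}}|\Delta_l|+\Lambda\sigma_jY.$$

Gronwall's inequality yields $|\Delta|\le Ye^{\Lambda\tau_1}$.

Let $D_q=\max\{|\Delta_j|:\operatorname{dist}(j,i)\le q\}$. For $q\le an$, all vehicles in this maximum are uninformed, so $D_q(\tau)\le\Lambda\int_0^\tau D_{q+1}$. Iterate this $Q=an+1$ times. Since $\Lambda\tau_1\le Q/8$ and $Q!\ge(Q/e)^Q$,

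$$D_0(\tau_1)\le Ye^{\Lambda\tau_1}\frac{(\Lambda\tau_1)^Q}{Q!}\le Y\Big(\frac{e^{9/8}}8\Big)^Q\le\frac Y2 .$$

Hence $|x_i(k+\tau_1)|\ge Y/2\ge\varphi(\tau_1)/2$. ∎

We can now state the main result.

**Corollary 6 (Exact Condition and Optimal Gain for DSS).** Consider (1) with $m_i\in[\mu,1]$, any fixed sensing graph, and any schedule with gap $R$.

*(i)* If $R\le n$, the admissible controller $\mathcal C_n$ gives, for all initial conditions and $t\ge t_0\ge0$,

$$|x(t)|\le Cn\,e^{-c(t-t_0)/n}\big(|x(t_0)|+|\xi(t_0)|\big)+Cn^2\|w\|. \tag{11}$$

In particular, $\bar w$ is rejected exponentially, and $n=R$ gives the gain $CR^2$.

*(ii)* If $2\le R<\infty$ and an admissible controller satisfies (2), then for all $\delta>0$,

$$\Gamma(\delta)\ge cR^2\delta,\qquad\gamma(\delta,cR)\ge cR\delta .$$

If $R=\infty$, no admissible controller satisfies (2).

*(iii)* A family of platoons with common $\mu$, $r$ and $a$ can be made DSS by admissible controllers if and only if its gaps are uniformly bounded. In that case, DSS and rejection of $\bar w$ are achieved together.

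**PROOF.** Propositions 3 and 4 give (5). Since $|x|\le V/\lambda$ and $V\le|x|+|\xi|$, (i) follows.

For each positive integer $n<R$, the hypothesis of Proposition 5 holds for some $i$ and $k$. Thus $\Gamma(\delta)\ge\delta\tau_1^2/4$ and $\gamma(\delta,\tau_1)\ge\delta\tau_1/2$. To obtain (ii), take $n=R-1\ge R/2$ if $R$ is finite, and let $n\to\infty$ otherwise.

Necessity in (iii) follows from (ii). For sufficiency, apply (i) with $n$ a common bound on the gaps. The choice $\bar w=0$, $w=d$ gives (2). ∎

The lower bound on $\Gamma$, and hence necessity, uses (2) only with $t_0=0$. For $r=1$, (11) has the same three terms as the estimate in [13, Corollary 5]. That result applies only when $\sigma_i\equiv1$, which is one of the schedules with $R=1$.

On the predecessor string, the two phases of (9) coincide. The controller is then linear and needs no phase clock. For $r=1$, it has the structure of [13], with integral gain $\lambda$ and the same couplings in $u_i$ and $\dot\zeta_i$.

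This linear controller also attains the optimal order on a bidirectional string whose first vehicle is always informed, as in [13]. Indeed, discarding the measurements of the vehicle behind at most doubles the gap. If $i\le2aR+1$, vehicle 1 is close enough. Otherwise, Definition 1 applied to vehicle $i-aR$ gives an informed vehicle in $[i-2aR,i]$.

## 4 Case Study

We now ask how a limited supply of reference information is best spent on a string. The *rate* of a schedule is

$$\limsup_{t\to\infty}\frac1{Nt}\sum_{i=1}^N\int_0^t\sigma_i(\tau)\,d\tau .$$

Each receiving vehicle is counted separately, so the conditions of [13] require rate 1.

**Corollary 7 (Optimal Gain at a Given Rate).** Let $0<a\rho\le1/12$, $n=\lceil\sqrt{2/(a\rho)}\,\rceil$ and $N\ge an$. On either string, if the rate is at most $\rho$ and an admissible controller satisfies (2), then $\Gamma(\delta)\ge c\delta/(a\rho)$. Conversely, for some periodic schedule of rate at most $\rho$, the predecessor version of $\mathcal C_n$ satisfies (11), with gain at most $C/(a\rho)$.

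**PROOF.** By Corollary 6(ii), $R$ is finite. One informed vehicle in one slot serves at most $(2aR+1)R\le3aR^2$ of the pairs $(i,k)$ in Definition 1. Counting over a long time interval gives $3aR^2\rho\ge1$. Thus $R\ge2$, and Corollary 6(ii) gives the lower bound.

For the converse, inform vehicles $1,1+an,1+2an,\dots$ in the slots $0,n,2n,\dots$. The gap on the predecessor string is at most $n$. The rate is $\lceil N/(an)\rceil/(Nn)\le2/(an^2)\le\rho$. Now apply Corollary 6(i). ∎

The schedule must be sparse in both space and time to reach this order. Informing only a fixed set of vehicles permanently forces $(2aR+1)\rho\ge1$. Informing all vehicles simultaneously forces $R\rho\ge1$. In either case, the gain is at least $c(a\rho)^{-2}$.

The optimal order does not, however, require a coordinated schedule. Independent random receptions leave arbitrarily large gaps in a long string, so Corollary 6 rules out a worst-case bound uniform in $N$. The next result shows that (11) survives in expectation, with no logarithmic loss. Its proof uses a block argument of the kind familiar from percolation [4].

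**Proposition 8 (Random Receptions).** Consider the predecessor string with vehicle 1 always informed. Let every other vehicle be informed in each slot independently with probability $\rho$, where $0<a\rho\le1$. There is $C_0$, depending only on $\mu$ and $r$, such that $\mathcal C_n$ with $n=2\lceil C_0/\sqrt{a\rho}\,\rceil$ gives

$$\max_i\mathbb E|x_i(t)|\le Cn\,e^{-ct/n}\big(|x(0)|+|\xi(0)|\big)+\frac{C\delta}{a\rho}. \tag{12}$$

Here $x(0)$ and $\xi(0)$ are deterministic, and $\|w\|\le\delta$ almost surely. The disturbance $w$ may depend on the entire schedule.

**PROOF.** Put $\nu=n/2$, so that $\lambda=\kappa/(28\nu)$. Divide the string into consecutive blocks of $a\nu$ vehicles, the last possibly shorter. System (7) is now linear. Let $\Psi_{bb'}(t,\tau)$ be the part of its transition matrix that maps block $b'$ to block $b$. It vanishes for $b'>b$. For $b'\le b$, it depends only on the schedules in blocks $b',\dots,b$ up to time $t$.

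We first give a bound valid for every schedule. With $w=0$, let $g=\max_je^{j/(a\nu)}|Z_j|$. If the maximum is attained by the component $s_j$, then $|s_{j-1}|\le e^{1/(a\nu)}|s_j|$ for $j\ge2$. In every mode, therefore,

$$\operatorname{sgn}(s_j)\frac{y_j}{m_j}\le\frac a\mu\big(e^{1/(a\nu)}-1\big)|s_j|\le\frac{2|s_j|}{\mu\nu}.$$

All other terms in the equations of vehicle $j$ are bounded by $C\lambda|Z_j|$. Hence $\dot g\le C_1g/\nu$, with $C_1$ depending only on $\mu$ and $r$. Consequently,

$$|\Psi_{bb'}(t,\tau)|\le\exp\big(C_1(t-\tau)/\nu+1-(b-b')\big),\qquad b'\le b. \tag{13}$$

Let $H$ be a positive integer to be chosen, and $L=\lceil(C_1+1)H\rceil$. Divide time into epochs, each made of $H$ periods of $\nu$ slots. Call block $b$ *good* in an epoch if every block $b'$ with $\max\{1,b-L\}\le b'<b$ has a reception in each period. These blocks all have full size. The probability that $b$ is not good is thus at most

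$$LH(1-\rho)^{a\nu^2}\le LHe^{-C_0^2}.$$

Suppose that $b$ is good and $0\le b-b'\le L$. Modify the schedule by permanently informing all vehicles outside blocks $b-L,\dots,b$, and by informing all vehicles after the epoch. This does not change $\Psi_{bb'}$ over the epoch.

Any $n$ consecutive slots within the epoch contain a whole period. Each vehicle outside block 1 is within distance $an$ of every vehicle in the preceding block, and block 1 is served by vehicle 1. The modified schedule therefore satisfies the hypothesis of Proposition 4 from the start of the epoch. By (8), the transition over the epoch obeys

$$|\Psi_{bb'}|\le30K^2e^{-\kappa H/56}. \tag{14}$$

For each epoch, define a nonnegative lower triangular matrix $G$. Its entry $G_{bb'}$ is the bound (14) if $b$ is good and $0\le b-b'\le L$. Its other entries with $b'\le b$ are the bound (13) with $t-\tau=H\nu$. Then

$$\mathbb E\sum_{b'}G_{bb'}\le30K^2(L+1)e^{-\kappa H/56}+5e^{C_1H}\big(e^{-L}+LHe^{-C_0^2}\big).$$

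Choose first $H$ and then $C_0$, depending only on $\mu$ and $r$, so that the right side is at most $1/2$.

Each $G$ depends only on receptions in its own epoch, so these matrices are independent. A product over $h$ epochs thus has expected row sums at most $2^{-h}$. It also bounds the block norms of the corresponding transition matrix entrywise.

An interval $[\tau,t]$ contains at least $(t-\tau)/(H\nu)-2$ complete epochs. For each remaining piece, (13) gives a deterministic bound with row sums at most $5e^{C_1H}$. Therefore

$$\mathbb E\sum_{b'}|\Psi_{bb'}(t,\tau)|\le Ce^{-c(t-\tau)/n}.$$

The forcing in (7) is bounded by $\delta/\mu$ almost surely. Variation of constants gives

$$\mathbb E|Z_i(t)|\le Ce^{-ct/n}|Z(0)|+Cn\delta .$$

Since $|x_i|\le3|Z_i|/\lambda$ and $n^2\le C/(a\rho)$, (12) follows. ∎

The gain in (12) has optimal order. Let $n'=\lfloor(a\rho)^{-1/2}\rfloor$ and $N\ge an'+2$. With probability $(1-\rho)^{(an'+1)n'}\ge e^{-3}$, the last $an'+1$ vehicles are uninformed in the first $n'$ slots. For every admissible controller, the disturbance in Proposition 5(i) then gives $\mathbb E|x_N(\mu n'/32)|\ge c\delta/(a\rho)$.

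## 5 Conclusion

For double-integrator platoons with relative sensing and bounded Lipschitz gains, DSS with integral action is achievable exactly when the reference gap is bounded. For $R\ge2$ the optimal gain is of order $R^2$. Exact knowledge of the masses, advance knowledge of the schedule and exchange of controller states improve it by at most a constant factor. On long strings, the optimal gain is inversely proportional to the reception rate when that rate is small.

The constants have not been optimised. Conditions **C1**–**C3** concern the structure (3), and do not certify every individual controller covered by [13]. Delays, actuator dynamics, saturation and collision constraints are not treated. It also remains open whether the optimal order can be reached without knowing the size of the gap.
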